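# The Sharp Limit on Loss-of-Feedback Dwell-Times for Unstable Systems with Lipschitz Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model can keep a system safe for a limited time after state feedback is lost. Existing dwell-time conditions treat the model error as a bounded disturbance. In this paper, the largest possible benefit of the error being a fixed function of the state is determined. The setting is a control-affine system in $\mathbb R^n$, $n\ge2$, with bounded inputs, a compact safe set, a known initial state, and a Lipschitz drift error of size at most $\varepsilon$. If the model is uniformly unstable with rate $\lambda$, in the sense of a quadratic cone condition, then no input ensures safety for longer than $(\frac n{n-1}+o(1))\lambda^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$. Bilinear systems with input bounds independent of $\varepsilon$ are constructed for which the factor is arbitrarily close to $n/(n-1)$. For the same systems, the optimal factor against disturbances is one.

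## I. Introduction

Safety filters based on control barrier functions (CBFs) require state measurements. During a measurement outage, the state must be predicted from a model, and safety is guaranteed only up to a maximum dwell-time. Sweatland, Patil, and Dixon [1] make this prediction with a deep neural network (DNN) that is trained while feedback is available. Their dwell-time grows like $\ln(1/\varepsilon)/(2L_U)$, where $\varepsilon$ bounds the model error and $L_U$ is a Lipschitz constant.

The analysis in [1], like the switched systems analysis in [2] and the open-loop tubes in [3], allows the error to take its worst value at every instant. However, a model error takes the same value whenever the trajectory returns to the same place, so an input may be able to make different visits cancel. Longest-lasting open-loop inputs are studied in [4] for linear systems with uncertain parameters, and unknown static errors in quantum systems can be canceled to any order [5]. These results do not determine what cancellation can achieve for an unstable system with a nonparametric error. A natural way to rule cancellation out is to perturb the drift near a point that is visited only once. The discrete-time obstruction in [6] uses such an isolated point, but a continuous-time input can be designed to revisit its path.

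In this paper, the optimal dwell-time of a uniformly unstable system with bounded inputs is shown to be asymptotically at most $n/(n-1)$ times $\lambda^{-1}\ln(1/\varepsilon)$ (Theorem 1). The bound applies to every controller whose information consists of the last state, the model, and bounds on the size and Lipschitz constant of the error. An example shows that the factor cannot be lowered (Theorem 2). Thus, in the plane, the best disturbance-based dwell-time of the example can be nearly doubled, and no further factor can be gained.

The factor has a geometric origin. A curve of bounded length can fill a ball of radius $\varepsilon$ only to resolution $\varepsilon^{n/(n-1)}$. The example averages out the error down to nearly this resolution, and the upper bound places an error just below it.

The example uses two known ideas. The first is that dither smooths a vector field [7], [8]; the related rates for approximating measures by curves appear in [9]. The second is recursive cancellation by a group of rotations [5], which is related to controllability under symmetry [10]. The upper bound uses random finite-dimensional perturbations in the spirit of [11].

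## II. Notation and Preliminaries

Let $n\ge2$ and $\beta\triangleq n/(n-1)$. The Euclidean and induced norms are denoted by $\|\cdot\|$, the Lebesgue measure of a set by $|\cdot|$, the Lipschitz constant by $\operatorname{Lip}$, and the total variation by $\operatorname{Var}$. The rotation group is $SO(n)$, and $\mathfrak{so}(n)$ is the space of skew-symmetric matrices. Asymptotic notation refers to $\varepsilon\to0$, and $C$ denotes constants independent of $\varepsilon$. Auxiliary symbols in Sections IV and V are local to their section.

If a map $H$ between subsets of $\mathbb R^n$ satisfies $\|H(v)-H(v')\|\ge c\|v-v'\|$ with $c>0$, then its inverse is $c^{-1}$-Lipschitz. Hence,

$$|H^{-1}(Z)|\le c^{-n}|Z|.\tag{1}$$

## III. Problem Formulation

### A. Dynamic Model

Suppose feedback is lost at $t=0$, and consider

$$\dot x=F(x,u)+\delta(x),\qquad F(x,u)\triangleq\Phi(x)+g(x)u,\qquad x(0)=x_0.\tag{2}$$

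The learned drift $\Phi$, such as a DNN with frozen weights, and the control effectiveness $g$ are known and locally Lipschitz. The input takes values in a compact set $\Psi$. The state $x_0$ is known and belongs to a compact safe set $\mathcal S\subset\mathbb R^n$. For a fixed $\ell>0$, the unknown error belongs to

$$\mathcal E_\varepsilon\triangleq\{\delta:\mathbb R^n\to\mathbb R^n:\ \sup\|\delta\|\le\varepsilon,\ \operatorname{Lip}\delta\le\ell\}.$$

For a given input, the solution of (2) is denoted by $x_\delta$.

**Assumption 1.** There exist $\lambda,\mu>0$ and a symmetric matrix $P$ with a positive eigenvalue such that, with $V(z)\triangleq z^\top Pz$,

$$(x-y)^\top P\big(F(x,u)-F(y,u)\big)\ge\max\{\lambda V(x-y),\ \mu\|x-y\|^2\}$$

for all $x,y\in\mathcal S$ and $u\in\Psi$.

Assumption 1 is a cone condition of the type used in dominance analysis [12], and it permits stable directions. For example, $\dot x=\operatorname{diag}(\lambda,-1)x+gu$ with constant $g$ satisfies it with $P=\operatorname{diag}(1,-1)$. Some instability is needed, because a stable system can remain safe indefinitely without feedback.

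### B. Maximum Dwell-Time

**Definition 1.** The *maximum dwell-time* $T(\varepsilon)$ is the supremum of all $T$ for which some measurable input $u:[0,T]\to\Psi$ yields $x_\delta(t)\in\mathcal S$ for all $t\in[0,T]$ and all $\delta\in\mathcal E_\varepsilon$.

The input may depend on $\varepsilon$, and no bandwidth limit is imposed.

*Remark 1.* Mollification preserves $\mathcal E_\varepsilon$ and converges uniformly, and $\mathcal S$ is closed. Therefore, $T(\varepsilon)$ is unchanged if only smooth errors are allowed.

## IV. Upper Bound Analysis

A small bump added to the drift near the initial part of a trajectory creates a deviation that grows at rate $\lambda$, unless later visits to the bump cancel it. The following development constructs an error for which such visits are rare.

Throughout this section, Assumption 1 holds and $\gamma\in(0,1)$ is fixed. Consider a sequence $\varepsilon\to0$ and inputs that are safe for all of $\mathcal E_\varepsilon$ up to times $T_\varepsilon\to\infty$. Every error used below lies in $\mathcal E_\varepsilon$ for small $\varepsilon$, so the corresponding trajectories stay in $\mathcal S$ and have bounded speed.

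Normalize $\|P\|=1$, and let $e$ be a unit eigenvector of $P$ with eigenvalue $p_0\in(0,1]$. Let $L-1$ be a Lipschitz constant of $F(\cdot,u)$ on $\mathcal S$ for all $u\in\Psi$. Fix $\tau\in(0,1]$ with $\exp(L\tau)-1\le p_0/8$, and define

$$\eta\triangleq\frac1{\ln(1/\varepsilon)},\qquad\sigma\triangleq\varepsilon^{\gamma/(8n+8)},\qquad m\triangleq\frac{\gamma\tau}{240n}.$$

### A. Response to a Perturbation

Let $\psi:\mathbb R^n\to[0,1]$ and $w\in\mathbb R^n$, and suppose $\delta$ and $\delta+\psi w$ have Lipschitz constants $o(1)$. Set $\Delta\triangleq x_{\delta+\psi w}-x_\delta$, $\varphi(t)\triangleq\psi(x_\delta(t))$, and $I(t)\triangleq\int_0^t\varphi$. Then $\|\dot\Delta-\varphi w\|\le L\|\Delta\|$, and Grönwall's inequality yields

$$\|\Delta(t)-I(t)w\|\le(\exp(Lt)-1)I(t)\|w\|.\tag{3}$$

For $\vartheta\in[0,1]$, a convex combination of the two bounds in Assumption 1 yields

$$\tfrac d{dt}V(\Delta)\ge2(1-\vartheta)\lambda V(\Delta)+(2\vartheta\mu-o(1))\|\Delta\|^2-2\varphi\|\Delta\|\|w\|.\tag{4}$$

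For two constant errors, $\varphi=1$, and (3) gives $\|\dot\Delta-w\|\le\|w\|/4$ on $[0,\tau]$. Thus, for constant errors $b$ and $t,t'\in[0,\tau]$, the map $b\mapsto x_b(t)-x_b(t')$ multiplies distances by at least $|t-t'|/2$. If $b$ is uniformly distributed in the ball of radius $\varepsilon/2$, then (1) implies

$$\Pr\big(\|x_b(t)-x_b(t')\|\le r\big)\le C\Big(\frac r{\varepsilon|t-t'|}\Big)^n.\tag{5}$$

### B. A Sparse Part of the Trajectory

The next lemma finds a part of the trajectory that occupies little volume at $K$ successive scales. The lower bound on its duration does not depend on $K$.

**Lemma 1.** For every integer $K\ge2$, there is $c>0$ such that the following holds for small $\varepsilon$. There exist $b$ with $\|b\|\le\varepsilon/2$, a set $G\subset[0,\tau/2]$ with $|G|\ge3m$, and scales $\varepsilon\ge\rho_0>\dots>\rho_K\ge\varepsilon^{\beta+\gamma}$ with $\rho_{j+1}=o(\rho_j)$ and $\sigma\rho_0\le\rho_K$, such that:

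(a) If $t,t'\in G$ and $\|x_b(t)-x_b(t')\|\le3\sqrt n\rho_0$, then $|t-t'|\le2\sigma$.

(b) The times $t'\in[0,\tau]$ for which some $t\in G$ satisfies $|t-t'|>3\sigma$ and $\|x_b(t)-x_b(t')\|<\rho_0$ have measure at most $\sigma$.

(c) For $j<K$, the part of $x_b(G)$ in any ball of radius $3\rho_j$ is covered by $C\varepsilon^c(\rho_j/\rho_{j+1})^n$ cubes of side $\rho_{j+1}$.

*Proof:* Let $a\triangleq\gamma/(16n)$. Choose integers $l_0$ and $J$ with $2K^{-l_0}\le\gamma/(8n+8)$ and $J\ge l_0+2K/a$. Set

$$N\triangleq K^J,\qquad R\triangleq\lfloor\varepsilon^{-(\beta+\gamma-1)/N}\rfloor,\qquad r_i\triangleq\varepsilon R^{-i}\quad(0\le i\le N).$$

Then $R^N\le\varepsilon^{-2}$ and $\varepsilon^{\beta+\gamma}\le r_N\le C\varepsilon^{\beta+\gamma}$.

Partition $\mathbb R^n$ into nested grids of sides $r_i$. For $t\in[0,\tau]$, let $\nu_i(t)$ be the time that $x_b$ spends during $[0,\tau]$ in the $r_i$-cube containing $x_b(t)$. Define the density $D_i\triangleq R^{ni}\nu_i$, so that $D_0\le1$ and $D_{i+1}\le R^nD_i$. Also define

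$$\tilde\nu_i(t)\triangleq\big|\{t'\in[0,\tau]:|t-t'|\ge\sigma,\ \|x_b(t)-x_b(t')\|\le4\sqrt n\,r_i\}\big|.$$

*Step 1: Typical times.* By (5), some $b$ satisfies $\sum_iR^{ni}\int_0^\tau\tilde\nu_i\le C\sigma^{-n}$. Fix this $b$. Outside a set of times of measure $o(1)$, for all applicable $i$,

$$\tilde\nu_i\le\sigma^{-n-1}R^{-ni},\qquad D_{i+1}\ge\eta D_i,\qquad D_N\ge\varepsilon^{-\gamma/2}.\tag{6}$$

The first bound follows from Markov's inequality. The subcubes that violate the second carry at most a fraction $\eta$ of the time spent in their parent cube. For the third, the trajectory meets $O(1/r_N)$ cubes of side $r_N$, because its speed is bounded. The violating cubes therefore carry a total time of at most

$$Cr_N^{-1}\varepsilon^{-\gamma/2}(r_N/\varepsilon)^n=O(\varepsilon^{\gamma(n-1)-\gamma/2})=o(1).$$

Times that satisfy (6) are called typical.

*Step 2: Selection of scales.* For typical $t$, let $A(t)$ be the set of $i<N$ such that

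$$D_{i+1}(t)\ge\varepsilon^{-\gamma/4}\quad\text{and}\quad D_{i+1}(t)/D_i(t)\ge\varepsilon^{-\gamma/(8N)}.$$

Starting from the last index with $D_i<\varepsilon^{-\gamma/4}$, the ratios $D_{i+1}/D_i$ have product at least $\varepsilon^{-\gamma/4}$. The indices outside $A(t)$ contribute at most $\varepsilon^{-\gamma/8}$ in total, and each other index contributes at most $\varepsilon^{-2n/N}$. Hence, $A(t)$ has at least $aN$ elements.

At level $l$, divide $\{0,\dots,N-1\}$ into $K^l$ equal intervals. Call an interval *full for $t$* if each of its $K$ subintervals at the next level meets $A(t)$. Let $s_l\ge a$ be the fraction of level-$l$ intervals that meet $A(t)$, and let $f_l$ be the fraction that are full. Then $s_l-s_{l+1}\ge(s_l-f_l)/K$. Summing shows that the mean of $f_l$ over $l_0\le l<J$ is at least $a-K/(J-l_0)\ge a/2$.

By averaging over typical $t\in[0,\tau/2]$, some interval $\{i_0,\dots,i_0+Kd-1\}$ of level at least $l_0$ is full for a set $G$ of typical times with $|G|\ge a\tau/5=3m$. Set $\rho_j\triangleq r_{i_0+jd}$. The choice of $l_0$ gives $\rho_0/\rho_K=R^{Kd}\le1/\sigma$.

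*Step 3: Verification.* For $t\in G$, fullness and (6) show that the density grows by a factor of at least $\eta^N\varepsilon^{-\gamma/(8N)}\ge\varepsilon^{-c}$ from scale $\rho_j$ to scale $\rho_{j+1}$, where $c\triangleq\gamma/(9N)$. Thus, each $\rho_{j+1}$-cube meeting $x_b(G)$ carries at least a fraction $\varepsilon^{-c}(\rho_{j+1}/\rho_j)^n$ of the time spent in its $\rho_j$-cube. This proves (c).

Fullness also gives $D_{i_0}\ge R^{-nKd}\varepsilon^{-\gamma/4}\ge\sigma^{-n-2}$ on $G$. By (6),

$$\tilde\nu_{i_0}(t)\le\sigma\nu_{i_0}(t),\qquad t\in G.\tag{7}$$

For (a), assume without loss of generality that $\nu_{i_0}(t')\ge\nu_{i_0}(t)$. By (7), all but a fraction $2\sigma<1$ of the times spent in the cube of $x_b(t')$ are within $\sigma$ of both $t$ and $t'$. Hence, $|t-t'|\le2\sigma$.

For (b), choose one representative time $t^*\in G$ for each $\rho_0$-cube meeting $x_b(G)$. By (a), every time described in (b) is counted by some $\tilde\nu_{i_0}(t^*)$. Summing (7) over the representatives proves (b). ∎

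### C. Removal of Return Visits

Each scale in Lemma 1 is now used to remove the return visits from one short time interval.

**Lemma 2.** Fix $T_0>\tau$. For small $\varepsilon$, there exist an error $\delta$ with $\sup\|\delta\|\le(\frac12+o(1))\varepsilon$ and $\operatorname{Lip}\delta=o(1)$, a set $G_1\subset[0,\tau]$ with $|G_1|=m$, and $\rho\in[\varepsilon^{\beta+\gamma},\varepsilon]$ such that

$$\big|\{t\in[\tau,T_0]:\operatorname{dist}(x_\delta(t),x_\delta(G_1))<\rho\}\big|=o(1).$$

*Proof:* Apply Lemma 1 with a large $K$, selected below in terms of $L,\mu,m,\tau$, and $T_0$ only. Let $G_1$ and $G_2$ be the earliest and latest parts of $G$ of measure $m$. For $a\in\{1,2\}$, let $J_a$ be the closed $3\sigma$-neighborhood in $[0,\tau]$ of the convex hull of $G_a$. For small $\varepsilon$, $J_1$ precedes $J_2$, and both lie in $[0,\tau)$. Set $t_j\triangleq\tau+j(T_0-\tau)/K$.

Errors $\delta_0,\dots,\delta_K$ are constructed such that $\sup\|\delta_j-b\|=o(\rho_0)$, $\operatorname{Lip}\delta_j=o(1)$, and, with $x^j\triangleq x_{\delta_j}$,

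$$\big|\{t\in[0,t_j]\setminus J_a:\operatorname{dist}(x^j(t),x^j(G_a))<\rho_j\}\big|=o(1),\qquad a=1,2.\tag{8}$$

The case $j=K$ proves the lemma. For $j=0$, take $\delta_0=b$ and use Lemma 1(b).

If $\sup\|\delta-b\|=o(\rho_0)$, then $x_\delta-x_b$ and its derivative are $o(\rho_0)$ on $[0,T_0]$. Since $\sigma\rho_0\le\rho_K$, short arcs keep their shape:

$$x_\delta(t')-x_\delta(t'')=x_b(t')-x_b(t'')+o(\rho_K)\qquad\text{if }|t'-t''|\le2\sigma.\tag{9}$$

*Step 1: Random perturbation.* Given $\delta_j$, choose $(4/\rho_j)$-Lipschitz functions $\psi_a:\mathbb R^n\to[0,1]$ that equal one within distance $\rho_j/4$ of $x^j(G_a)$ and vanish beyond distance $\rho_j/2$. Let $v_1,v_2$ be independent and uniform in the ball of radius $\eta\rho_j$. Define

$$\delta^v\triangleq\delta_j+\psi_1v_1+\psi_2v_2,\qquad x^v\triangleq x_{\delta^v}.$$

This error satisfies the required size and Lipschitz bounds, and $x^v-x^j=o(\rho_j)$ on $[0,T_0]$, uniformly in $v$. Therefore, the times in $[0,t_j]$ contribute $o(1)$ to (8) at stage $j+1$. It remains to treat $t\in(t_j,t_{j+1}]$.

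*Step 2: Sensitivity.* Fix such a $t$, an index $a$, a time $t^*\in G_{3-a}$, and the vector $v_{3-a}$. Let $\Delta$ be the difference of the trajectories for two values of $v_a$ that differ by $w$. The goal of this step is the bound

$$\|\Delta(t)-\Delta(t^*)\|\ge c_2\|w\|,\tag{10}$$

where $c_2>0$ is independent of $\varepsilon$.

The function $\varphi$ in (3) equals one on $G_a$. By (8), its integral over $[0,t_{j+1}]\setminus J_a$ is at most $2T_0/K$ for small $\varepsilon$. By (3), $\|\Delta\|\le C_1\|w\|$ on $[0,T_0]$, where $C_1\triangleq T_0\exp(LT_0)$, and $\|\Delta\|\ge m\|w\|/2$ at the right endpoint of $J_a$.

From that endpoint until $t_{j+1}$, the inequality $\frac d{dt}\|\Delta\|\ge-L\|\Delta\|-\varphi\|w\|$ gives

$$\|\Delta\|\ge c_1\|w\|,\qquad c_1\triangleq\tfrac m4\exp(-LT_0),$$

provided $2T_0/K\le c_1$.

If $a=2$, then $t^*$ precedes $J_a$. In this case, (3) gives $\|\Delta(t^*)\|\le2C_1\|w\|/K$, and (10) follows for large $K$.

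If $a=1$, then $t^*$ follows $J_a$, and $t-t^*\ge\tau/2$. Integrating (4) with $\vartheta=1$ gives

$$V(\Delta(t))-V(\Delta(t^*))\ge\big(\mu c_1^2\tau/2-4C_1T_0/K\big)\|w\|^2.$$

The left side is at most $2C_1\|w\|\,\|\Delta(t)-\Delta(t^*)\|$, so (10) again follows for large $K$.

*Step 3: Probability of a return.* Consider the event that $\|x^v(t)-x^v(t')\|<\rho_{j+1}$ for some $t'\in G_{3-a}$. Any such $t'$ satisfies $\|x^j(t)-x^j(t')\|\le\rho_j$. If no time in $G_{3-a}$ satisfies this inequality, the event is empty. Otherwise, fix one such time $t^*$, independently of $v$.

On the event, $\|x^j(t')-x^j(t^*)\|\le2\rho_j$. Since $x^j-x_b=o(\rho_0)$, Lemma 1(a) gives $|t'-t^*|\le2\sigma$. Applying (9) to $\delta_j$ gives $\|x_b(t')-x_b(t^*)\|\le3\rho_j$. Applying (9) to $\delta^v$ then shows that $x^v(t)-x^v(t^*)$ lies in the $2\rho_{j+1}$-neighborhood $Z$ of

$$\{z\in x_b(G)-x_b(t^*):\|z\|\le3\rho_j\}.$$

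The set $Z$ does not depend on $v$, and $|Z|\le C\varepsilon^c\rho_j^n$ by Lemma 1(c). By (1) and (10), the event has conditional probability at most $C\varepsilon^c\eta^{-n}=o(1)$ given $v_{3-a}$, uniformly in $t$. Integrating over $t$ and summing over $a$ shows that (8) holds at stage $j+1$ for some choice $\delta_{j+1}=\delta^v$. ∎

### D. Limit on the Dwell-Time

**Theorem 1.** If the system in (2), with $n\ge2$ and compact $\mathcal S$ and $\Psi$, satisfies Assumption 1, then for every $\ell>0$,

$$\limsup_{\varepsilon\to0}\frac{\lambda T(\varepsilon)}{\ln(1/\varepsilon)}\le\frac n{n-1}.$$

*Proof:* It suffices to bound the times $T_\varepsilon$ introduced above. Let $\lambda'\triangleq(1-\gamma)\lambda$ and $c_3\triangleq\frac12p_0m^2\exp(-2\lambda'\tau)$. Choose $T_0>\tau$ such that

$$\frac{\exp(-2\lambda'T_0)}{2\lambda'\gamma\mu}\le\frac{c_3}2,$$

and take $\delta,G_1,\rho$ from Lemma 2.

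Let $\psi$ be a cutoff around $x_\delta(G_1)$ at scale $\rho$, as in Step 1 of that lemma, and set $w\triangleq\eta\rho e$. Both $\delta$ and $\delta+\psi w$ lie in $\mathcal E_\varepsilon$. In the notation of Section IV-A, $I(\tau)\ge m$ and $\int_\tau^{T_0}\varphi=o(1)$.

By (3), $\Delta(\tau)=I(\tau)\|w\|(e+z)$ with $\|z\|\le p_0/8$. Hence, $V(\Delta(\tau))\ge p_0m^2\|w\|^2/2$. Using (4) with $\vartheta=\gamma$ and Young's inequality,

$$\tfrac d{dt}V(\Delta)\ge2\lambda'V(\Delta)-\frac{\varphi\|w\|^2}{\gamma\mu}.$$

Integration yields

$$\exp(-2\lambda'T_\varepsilon)V(\Delta(T_\varepsilon))\ge\|w\|^2\Big(c_3-\frac1{\gamma\mu}\int_\tau^{T_\varepsilon}\exp(-2\lambda't)\varphi\,dt\Big)\ge\Big(\frac{c_3}2-o(1)\Big)\|w\|^2.$$

Both trajectories remain in $\mathcal S$, so $V(\Delta(T_\varepsilon))$ is bounded. Since $\|w\|\ge\eta\varepsilon^{\beta+\gamma}$,

$$(1-\gamma)\lambda T_\varepsilon\le(\beta+\gamma+o(1))\ln(1/\varepsilon).$$

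Letting $\gamma\to0$ completes the proof. ∎

## V. Systems That Approach the Limit

For $\lambda>0$, consider the bilinear system

$$\dot x=\lambda x+\Omega x+v+\delta(x),\qquad x(0)=0,\qquad\mathcal S=\{x:\|x\|\le1\}.\tag{11}$$

The inputs are $\Omega\in\mathfrak{so}(n)$ and $v\in\mathbb R^n$, with $\|\Omega\|\le\bar\Omega$ and $\|v\|\le1$. Assumption 1 holds with $P=I_n$. In fact, under every input, any two solutions of the model separate at exactly the rate $\lambda$.

The input $v$ is used to scan a cube that is slightly larger than the uncertainty in the state. Up to a small remainder, the scan reduces $\delta$ to finitely many unknown coefficients. The input $\Omega$ then cancels their effect.

### A. Dither Design

The scan needs bounded speed and a smooth limiting density. Triangular waves of varying amplitude provide both.

**Lemma 3.** There exist a smooth probability density $k$, supported on $[-1,1]$ and positive on $(-1,1)$, and a $4$-Lipschitz function $q:[0,\infty)\to[-1,1]$ with $q(0)=0$, such that

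$$\Big\|\int_{t_1}^{t_2}\Big(\phi(t,q(\omega t))-\int\phi(t,\xi)k(\xi)d\xi\Big)dt\Big\|\le\frac{C\ln(2+\omega t_2)}\omega\Big(\sup\|\phi\|+\sup_\xi\operatorname{Var}\phi(\cdot,\xi)\Big)$$

for all $\omega>0$, $0\le t_1\le t_2$, and continuous $\phi:[t_1,t_2]\times[-1,1]\to\mathbb R^n$.

*Proof:* Let $\chi$ be a smooth probability density supported on $[1/2,1]$ and positive in its interior. Define

$$k_A(\xi)\triangleq\frac{\mathbf 1_{\{|\xi|\le A\}}}{2A},\qquad k\triangleq\int k_A\,\chi(A)\,dA.$$

The density $k$ has the stated properties. Let $A_j$ be the $\chi$-quantile of the $j$th term $z_j$ of the van der Corput sequence. On $[j,j+1]$, let $q$ move through $0,A_j,-A_j,0$ at constant speed. Its occupation density on that interval is $k_{A_j}$.

Koksma's inequality and the discrepancy bound for this sequence [13, Ch. 2] state that

$$\Big|\sum_{j<J}f(z_j)-J\int_0^1f\Big|\le C\ln(2+J)\operatorname{Var}f$$

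for every $f$ of bounded variation. The variation of $A\mapsto k_A(\xi)$ on $[1/2,1]$ is bounded uniformly in $\xi$. Hence, the occupation density $\mathcal L_t$ of $q$ on $[0,t]$ satisfies $|\mathcal L_t(\xi)-tk(\xi)|\le C\ln(2+t)$.

The integral to be bounded equals

$$\int_{-1}^1\int_{t_1}^{t_2}\phi(t,\xi)\,d_t\big[\omega^{-1}\mathcal L_{\omega t}(\xi)-tk(\xi)\big]\,d\xi.$$

Integration by parts in $t$ completes the proof. ∎

### B. Averaged Dynamics

Let $1/h$ be a large integer, let $\rho\triangleq\varepsilon/h$, and average the error in all coordinates except the first:

$$\bar\delta(x)\triangleq\int\delta\big(x+\rho(0,\xi_2,\dots,\xi_n)\big)\prod_{i=2}^nk(\xi_i)\,d\xi_i.$$

With $e_1$ the first coordinate vector, consider

$$\dot{\bar y}=(\lambda+\Omega)\bar y+\bar\delta(\bar y+\rho a(t)e_1).\tag{12}$$

A *sweep* with parameters $\kappa>0$ and $B\in\mathfrak{so}(n)$ lasts for time $h\kappa$. During a sweep, $\Omega=B/\kappa$, and $a$ increases from $-1$ to $1$ according to $dt=h\kappa k(a)\,da$. With $Y\triangleq\bar y/\varepsilon$ and $D(z)\triangleq\bar\delta(\rho z)/\varepsilon$,

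$$\frac{dY}{da}=hk(a)\big[(\lambda\kappa+B)Y+\kappa D(ae_1+hY)\big].\tag{13}$$

The function $D$ and its derivatives of each order in $z_2,\dots,z_n$ are continuous and bounded independently of $\delta$, $\varepsilon$, and $h$. The next lemma requires no bound on derivatives in $z_1$.

**Lemma 4.** Fix an integer $N\ge0$. Uniformly over $\delta\in\mathcal E_\varepsilon$ and bounded $(Y,\kappa,B)$, the map of one sweep differs by $O(h^{N+2})$ from the time-$h$ flow of a vector field

$$Z_h(Y)=(\lambda\kappa+B)Y+\kappa\sum_{j=0}^Nh^j\Pi_j(Y,\kappa,B).\tag{14}$$

Here $\Pi_0$ is constant, and the $\Pi_j$ are polynomials whose degrees and coefficients are bounded independently of $\delta$, $\varepsilon$, and $h$.

*Proof:* Regard $D$ as fixed and $h$ as a free parameter. Extend (13) to all $a\in\mathbb R$, so that $Y$ is constant for $a\le-1$ and for $a\ge1$. For small $h$, the variable $\alpha\triangleq a+hY^{(1)}$ is increasing, where superscripts denote coordinates. In this variable,

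$$\frac{dY}{d\alpha}=\frac{hk(\alpha-hY^{(1)})H}{1+h^2k(\alpha-hY^{(1)})H^{(1)}},$$

where $H\triangleq(\lambda\kappa+B)Y+\kappa D(\alpha,hY^{(2)},\dots,hY^{(n)})$. The sweep is the solution map from $\alpha=-2$ to $\alpha=2$.

The right side is smooth in $(Y,\kappa,B,h)$ with uniform bounds, because the first argument of $D$ is never differentiated. Its Taylor coefficients in $h$ are polynomials in $(Y,\kappa,B)$. Successive integration therefore expresses the sweep as

$$Y+\sum_{j=1}^{N+1}h^js_j(Y,\kappa,B)+O(h^{N+2}),$$

where the $s_j$ are polynomials with bounded degrees and coefficients. In particular, $s_1=(\lambda\kappa+B)Y+\kappa\int k(\alpha)D(\alpha e_1)\,d\alpha$.

The field is now obtained as in backward error analysis [14, Ch. IX]. The coefficient of $h^{j+1}$ in the time-$h$ flow of $\sum_ih^iX_i$ is $X_j$ plus a polynomial in $X_0,\dots,X_{j-1}$ and their derivatives. Matching it to $s_{j+1}$ determines polynomial fields $X_0=s_1,X_1,\dots,X_N$.

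At $\kappa=0$, the solution map of (13) is exactly $e^{hB}$, so $X_j=0$ for $j\ge1$. These polynomials are therefore divisible by $\kappa$, which gives (14). ∎

A *block* consists of $1/h$ sweeps with the same $(\kappa,B)$ and lasts for time $\kappa$. Summing the errors in Lemma 4 shows that, on bounded sets, the map of a block is within $O(h^{N+1})$ of the time-one flow of $Z_h$.

### C. Cancellation by Rotations

**Lemma 5.** There is a nonempty finite list $(\kappa_i,B_i)$ with $\kappa_i>0$, depending only on $n$, $\lambda$, and $N$, such that the composition of the corresponding time-one flows of (14) maps $0$ to $O(h^{N+1})$. The bound is uniform over bounded coefficients of the $\Pi_j$.

*Proof:* Let $\theta$ collect the coefficients of the $\Pi_j$. Expanding a solution of $dY/ds=Z_h(Y)$ as $\sum_jh^jY_j$ gives

$$\frac{dY_j}{ds}=(\lambda\kappa+B)Y_j+\kappa H_j(Y_0,\dots,Y_{j-1},\theta,\kappa,B),\qquad0\le j\le N,\tag{15}$$

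where the $H_j$ are fixed polynomials.

Regard $Y_j$ as an element of the space $E_j$ of $\mathbb R^n$-valued polynomials in $\theta$ of degree at most $d_j$. Choose the $d_j$ recursively so that (15) is a system on the finite-dimensional space $E\triangleq\bigoplus_jE_j$. This system contains no unknown quantities. Its time-one map $M_{\kappa,B}$ is smooth in the state and the parameters. Moreover, $M_{0,B}=e^B$, where rotations act on the values of the polynomials.

Call a nonempty composition of maps $M_{\kappa,B}$ with $\kappa>0$ a *word*. By Taylor's theorem, it suffices to find a word that fixes $0$.

For a word $w$, let $t(w)$ be the sum of its parameters $\kappa$, and let $R(w)$ be the ordered product of its rotations $e^B$. Call $w$ *$j$-closed* if components $0,\dots,j-1$ of $w(0)$ vanish, and call component $j$ its *defect* $d(w)$. By (15), compositions of $j$-closed words are $j$-closed, and

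$$d(w_2w_1)=e^{\lambda t(w_2)}R(w_2)d(w_1)+d(w_2).\tag{16}$$

The following claim is proved by induction. Its case $j=N+1$ proves the lemma.

*Claim.* For every $R\in SO(n)$, there is a sequence of $C^1$ families $w_i(B)$, $\|B\|\le1$, of $j$-closed words such that $(B,\mathbf Y)\mapsto w_i(B)(\mathbf Y)$ converges to $e^BR\mathbf Y$ in $C^1$ on compact sets.

For $j=0$, take $M_{1/i,B}M_{1/i,\bar B}$, where $e^{\bar B}=R$. Assume the claim for some $j\le N$.

*Step 1: Rotations with zero sum.* Let $\mathcal A$ be the linear span of $SO(n)$. The diagonal matrices in $SO(n)$ form a finite group $\Gamma$ whose elements sum to zero. Since $SO(n)$ is connected, the span of its tangent spaces contains all differences of rotations. Averaging over $\Gamma$ shows that this span is $\mathcal A$.

Choose finitely many points whose tangent spaces span $\mathcal A$, and list the elements of their $\Gamma$-cosets. This list is a zero of the map

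$$SO(n)^r\to\mathcal A,\qquad(R_1,\dots,R_r)\mapsto\sum_aR_a.$$

The zero is *regular*, meaning that the derivative there is surjective. By the implicit function theorem, $\sum_ac_aR_a$ also has a regular zero whenever all $c_a$ are sufficiently close to one.

*Step 2: Cancellation with exact rotations.* Fix a metric for $C^1$ convergence on compact sets. Call $w$ *$\zeta$-short* if $t(w)\le\zeta$ and $w$ is within $\zeta$ of $R(w)$. For each $\zeta>0$, the words in the claim are eventually $\zeta$-short, because the diagonal blocks of their derivatives are $e^{\lambda t(w)}R(w)$.

Consider the span of all rotated defects of $\zeta$-short $j$-closed words. This subspace of $E_j$ decreases as $\zeta$ decreases, so it equals a fixed subspace $W$ for all small $\zeta$. If $W=\{0\}$, the induction step is immediate.

Otherwise, choose at most $\dim W$ such words whose rotated defects span $W$. List each one $r$ times to obtain $Q_1,\dots,Q_\nu$. For exact rotations $U_a$, form

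$$Q\triangleq U_\nu Q_\nu\cdots U_1Q_1U_0.$$

By (16), its defect is $\sum_ac_aR_a'd(Q_a)$, where $R_a'$ is the total rotation following $Q_a$, and $c_a\to1$ as $\zeta\to0$. The map $(U_1,\dots,U_\nu)\mapsto(R_1',\dots,R_\nu')$ is a diffeomorphism.

Apply Step 1 to each group of $r$ copies. It follows that the defect, as a map into $W$, has a regular zero. Fix this zero, and choose $U_0$ so that the total rotation of $Q$ is the identity. Since $\nu\le r\dim W$, the map $Q$ tends to the identity in $C^1$ on compact sets as $\zeta\to0$.

*Step 3: Replacement by words.* For $a\ge1$, replace $U_a$ by $e^{B_a}U_a$, and compose the result on the left with $e^BR$. For every $B$, the defect has a regular zero at $(B_1,\dots,B_\nu)=0$. Restrict these variables to a subspace on which the derivative is a bijection onto $W$.

Now replace each exact rotation by its $i$th approximation from the induction hypothesis. For large $i$, the result is a $j$-closed word whose defect lies in $W$, by (16). This defect converges in $C^1$ to the preceding one. The implicit function theorem therefore gives functions $B_a(B)$ that make the defect vanish and tend to zero in $C^1$ as $i\to\infty$.

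The resulting families are $(j+1)$-closed and converge to $e^BRQ$. A diagonal sequence with $\zeta\to0$ proves the claim for $j+1$. ∎

### D. Achievable Dwell-Time

**Theorem 2.** For every $n\ge2$, $\lambda>0$, and $\gamma\in(0,1/n)$, there is a finite $\bar\Omega$ such that, for every $\ell>0$, the system in (11) satisfies

$$\liminf_{\varepsilon\to0}\frac{\lambda T(\varepsilon)}{\ln(1/\varepsilon)}\ge(1-\gamma)\frac n{n-1}.$$

The input $\Omega$ can be taken periodic, piecewise constant, and independent of $\varepsilon$, while $\sup\|v\|\to0$.

*Proof:* Take $N\ge2/\gamma$, and repeat the blocks from Lemma 5 periodically. This defines $\Omega(t)$ and $a(t)$, with period $\Theta\triangleq\sum_i\kappa_i$ and bound $\bar\Omega\triangleq\max_i\|B_i\|/\kappa_i$. Select

$$h\triangleq\frac1{\lceil\varepsilon^{-\gamma/2}\rceil},\qquad\rho\triangleq\frac\varepsilon h,\qquad\omega\triangleq\Big(\frac h\rho\Big)^{1/(n-1)},\qquad r_\varepsilon\triangleq\Big(\frac\rho h\Big)^\beta\ln\frac1\varepsilon.$$

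Then $r_\varepsilon=\varepsilon^{(1-\gamma)\beta+o(1)}=o(\varepsilon)$ and $\varepsilon h^{N+1}\le r_\varepsilon$.

With $a=0$ for negative times, define the dither $p$ by

$$p_1(t)\triangleq h\int_{t-\rho/h}^ta(s)\,ds,\qquad p_i(t)\triangleq\rho q(\omega^{i-1}t)\quad(2\le i\le n).$$

It satisfies $p(0)=0$, $\|p\|\le\sqrt n\rho$, and $\|\dot p\|=O(h)$. Apply the input $v\triangleq\dot p-(\lambda+\Omega)p$, which is $O(h)$. Then $y\triangleq x-p$ satisfies

$$\dot y=(\lambda+\Omega)y+\delta(y+p),\qquad y(0)=0.\tag{17}$$

All of the following estimates are uniform over $\delta\in\mathcal E_\varepsilon$.

*Step 1: Averaging error.* Consider a period starting at a time $t_1\le3\lambda^{-1}\ln(1/\varepsilon)$ with $\|y(t_1)\|\le\varepsilon$. During this period, $y$ and $\dot y$ are $O(\varepsilon)$. Moreover,

$$\operatorname{Var}a=O(1/h),\qquad\operatorname{Var}p_1=O(\rho/h),\qquad\operatorname{Var}p_i=O(\rho\omega^{i-1})\quad(i\ge2).$$

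Apply Lemma 3 to $\int\delta(y+p)\,dt$ successively in the coordinates $i=n,n-1,\dots,2$. At coordinate $i$, the remaining time dependence is through $y$ and $p_1,\dots,p_{i-1}$. The error at that step is therefore at most

$$C\omega^{-(i-1)}\ln(1/\varepsilon)\big(\varepsilon+\rho\omega^{i-2}/h\big)=O(r_\varepsilon).$$

Since $p_1$ is a moving average of $\rho a$ over a window of length $\rho/h$, the integral of $|p_1-\rho a|$ over the period is $O(\rho^2/h^2)=O(r_\varepsilon)$. Thus, for every $t$ in the period,

$$\Big\|\int_{t_1}^t\big(\delta(y+p)-\bar\delta(y+\rho ae_1)\big)ds\Big\|\le Cr_\varepsilon.$$

The function $\bar\delta$ is $\ell$-Lipschitz. By Grönwall's inequality, $y$ stays within $Cr_\varepsilon$ of the solution of (12) that has the same value at $t_1$.

*Step 2: Growth over one period.* By Lemma 4, the period map of (12) in the variable $Y$ is within $O(h^{N+1})$ of a composition of flows of (14). By Lemma 5, that composition maps $0$ to $O(h^{N+1})$. Its Lipschitz constant on the unit ball is at most $e^{\lambda\Theta+Ch}$, because each $B_i$ is skew-symmetric and $\Pi_0$ is constant. Combining these facts with Step 1 yields

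$$\|y(t_1+\Theta)\|\le e^{\lambda\Theta+Ch}\|y(t_1)\|+Cr_\varepsilon.\tag{18}$$

*Step 3: Iteration.* Since $h\ln(1/\varepsilon)\to0$, iterating (18) gives $\|y(i\Theta)\|\le Cr_\varepsilon e^{\lambda i\Theta}$ for as long as the conditions of Step 1 hold. Hence, $\|y\|\le\varepsilon$ at the end of every period up to a period endpoint

$$t^*=\lambda^{-1}\ln(\varepsilon/r_\varepsilon)-O(1),$$

and $y=O(\varepsilon)$ on $[0,t^*]$.

For $t\ge t^*$, (17) gives $\|y(t)\|\le(1+\lambda^{-1})\varepsilon e^{\lambda(t-t^*)}$. Since $p=o(1)$, the state remains in $\mathcal S$ until

$$t^*+\lambda^{-1}\ln(1/\varepsilon)-O(1)=\lambda^{-1}\ln(1/r_\varepsilon)-O(1).$$

Substituting the value of $r_\varepsilon$ completes the proof. ∎

## VI. Comparison with Baseline Conditions

The condition in [1, Sec. V-B] uses an error bound $\Delta_U$ and a Lipschitz constant $L_U$. With the other constants fixed, it grows like $\ln(1/\Delta_U)/(2L_U)$. Every Lipschitz constant of the model in (11) is at least $\lambda$. With $\Delta_U=\varepsilon$, that condition therefore gives a factor of at most $1/2$.

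Suppose next that $\delta(x)$ in (11) is replaced by an arbitrary disturbance of norm at most $\varepsilon$. Under every input, the reachable set at time $t$ is a ball of radius $\varepsilon(e^{\lambda t}-1)/\lambda$. The maximum dwell-time is then exactly $\lambda^{-1}\ln(1+\lambda/\varepsilon)$. This value limits every certificate that remains valid for disturbances, including tubes of the type in [3].

**Table I. Asymptotic dwell-time for (11), in units of $\lambda^{-1}\ln(1/\varepsilon)$**

| Method | Factor |
|---|---|
| Dwell-time condition in [1] | At most $1/2$ |
| Best disturbance-based certificate | $1$ |
| Inputs of Theorem 2, as $\bar\Omega\to\infty$ | Approaches $n/(n-1)$ |
| Any input, for any fixed $\bar\Omega$ | At most $n/(n-1)$ |

The next result shows the role of the state-dependent control effectiveness in (11).

**Proposition 1.** If $g$ is constant, $\Phi$ is continuously differentiable, and Assumption 1 holds on a neighborhood of $\mathcal S$, then $\lambda T(\varepsilon)\le\ln(1/\varepsilon)+O(1)$.

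*Proof:* Choose $z$ of norm $c\varepsilon$ along an eigenvector of $P$ with positive eigenvalue. Let $\psi$ be a smooth compactly supported function equal to one on $\mathcal S$, and define

$$\delta(x)\triangleq\psi(x)\big(\Phi(x-z)-\Phi(x)\big).$$

For a small fixed $c>0$, this error has size at most $\varepsilon$ and Lipschitz constant $o(1)$. While $x_\delta\in\mathcal S$, the function $x_\delta-z$ solves the error-free system from $x_0-z$. Its difference $\Delta$ from the error-free solution starting at $x_0$ satisfies $V(\Delta(t))\ge e^{2\lambda t}V(z)$. Safety keeps $V(\Delta)$ bounded, which gives the result. ∎

## VII. Conclusion

For systems in dimension $n\ge2$ with bounded inputs, a compact safe set, and the instability in Assumption 1, the supremum of the asymptotic dwell-time factor under Lipschitz model error is exactly $n/(n-1)$. The logarithmic dependence on model accuracy in [1] therefore cannot be removed for this class. Its coefficient can nevertheless exceed the limit of disturbance-based analysis, because an open-loop input can make a fixed error cancel itself.

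The results are asymptotic. The example requires a dither bandwidth that grows as $\varepsilon\to0$, and no estimate of $\bar\Omega$ is given. Future work could determine whether a single system attains the factor $n/(n-1)$ and how the factor changes under input rate limits.
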